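\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}

\begin{document}

\title{Polynomial $\beta$-mixing and moments of a convolution-based Markov process with heavy-tailed increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the random walk $(Y_t)$ whose identically distributed increments are linked to the current level by a gaussian copula with parameter $\rho\in(-1,0)$. The increments have a symmetric, positive and smoothly varying density with tail index $\alpha>0$. We prove that the process is $\beta$-mixing at a polynomial rate if and only if $\alpha+\rho^2>1$, a condition that allows an infinite mean. If $\alpha+\rho^2<1$, it is not strongly mixing. For $\alpha\ge1$ we find the exact exponents: $\beta_k=k^{1-\alpha/(1-\rho^2)+o(1)}$ and $\sup_t\Pp(|Y_t|>y)=y^{-(\alpha+\rho^2-1)+o(1)}$.
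\end{abstract}

\section{Introduction}

This paper asks how heavy the tails of its increments can be before a convolution-based Markov process loses the mixing property. Such a process is a random walk $Y_{t+1}=Y_t+\xi_{t+1}$ in which the law of $\xi_{t+1}$ and the copula of $(Y_t,\xi_{t+1})$ do not depend on $t$. With gaussian increments, any negative gaussian dependence removes the persistence of the random walk. Financial increments are usually far from gaussian, and one would like to know what remains of this effect when the copula is kept and the margin is changed.

Markov processes were described in terms of copulas by Darsow et al.\ (1992). In the stationary case, mixing is a property of a single copula, and criteria are given by Chen and Fan (2006), Beare (2010) and Longla and Peligrad (2012). The convolution-based construction is due to Cherubini et al.\ (2011); see also Cherubini et al.\ (2016) and the simulations in Gobbi (2016). Gobbi and Mulinacci (2017) give a criterion for $\beta$-mixing of non-stationary processes, which requires the one-step maximal correlations to stay away from $1$. They apply it to gaussian increments and a gaussian copula with parameter $\rho\in(-1,0)$. In Gobbi and Mulinacci (2020) the copulas and the margins belong to the same elliptical family. Outside such families the law of $Y_t$, on which the transition kernel depends, generally has no closed form.

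We keep the gaussian copula with $\rho\in(-1,0)$ and take symmetric increments with tail index $\alpha$, in the sense of assumption (H) below. Student's law with $\alpha$ degrees of freedom is an example. The behaviour of the process is governed by
$$\kappa=\alpha+\rho^2-1 .$$
The $\beta$-mixing coefficients decay polynomially if and only if $\kappa>0$, and for $\kappa<0$ the process is not even strongly mixing. Thus every $\alpha>0$, however small, is compatible with mixing if $\rho$ is close enough to $-1$. For $\alpha\ge1$ we prove that $\sup_t\Pp(|Y_t|>y)=y^{-\kappa+o(1)}$ and $\beta_k=k^{-\kappa/(1-\rho^2)+o(1)}$. The maximal correlation condition fails for every $\alpha$. We do not determine the exact exponents for $1-\rho^2<\alpha<1$. At $\kappa=0$ we only exclude a polynomial rate.

Polynomial rates are known for time-homogeneous chains with a prescribed drift: see Fort and Moulines (2003) and Meitz and Saikkonen (2022) for autoregressions, and Georgiou et al.\ (2019) for sharp passage-time moments under heavy tails. Here the drift is not prescribed. It depends on the rank of $Y_t$ in its own unknown distribution, and the main task is to estimate that distribution uniformly in time. Rank-dependent dynamics are studied by Jourdain and Reygner (2013) for diffusions and by Stolyar (2020) for jumps of finite variance; their long-time results concern convergence of the marginal laws. Our treatment of jumps across the origin uses the power Lyapunov functions of the oscillating random walk (Kemperman, 1974; Rogozin and Foss, 1978; Menshikov et al., 2018). To our knowledge, the threshold and the exponents above are new.

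Section \ref{general} gives mixing bounds for general non-stationary Markov processes. Section \ref{model} studies the tails, the moments and the mixing coefficients of the convolution-based process. Section \ref{end} contains final remarks.

\section{Non-stationary Markov processes and bounds on $\beta$-mixing}\label{general}

Let ${\bf Y}=(Y_t)_{t\ge1}$ be a real Markov process with marginal laws $\mu_t$ and transition kernels $P_{t,t+k}$, and put $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$. As in Gobbi and Mulinacci (2017), mixing coefficients include a supremum over the time origin. By the Markov property (see Bradley, 2007),
\begin{equation}\label{beta}
\beta_k=\sup_{t\ge1}\int\|P_{t,t+k}(y,\cdot)-\mu_{t+k}\|\,\mu_t(dy),
\end{equation}
where $\|\mu-\mu'\|=\sup_B|\mu(B)-\mu'(B)|$. The strong mixing coefficient $d_k$ is the supremum of $|\Pp(A\cap B)-\Pp(A)\Pp(B)|$ over $t\ge1$, $A\in\mathcal F_t$ and $B\in\sigma(Y_j,\,j\ge t+k)$. Both sequences are nonincreasing, and $d_k\le\beta_k$. We write
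$$G_t(y)=\Pp(|Y_t|>y),\qquad G(y)=\sup_{t\ge1}G_t(y).$$
The laws $\mu_t$ are tight exactly when $G(y)\to0$ as $y\to\infty$. The letters $c$ and $K$ denote positive constants that may change from line to line. Neither they nor the terms $o(1)$ depend on $t$.

The following theorem turns a bound on $G$ into a mixing rate. It is a variant of the classical coupling and drift arguments (see Lindvall, 1992).

\begin{theorem}\label{coupling}
Let $\nu$ be a probability measure on $\mathbb R$.

(i) If $P_{t,t+n}(y,\cdot)\ge c\,\nu$ for all $t\ge1$ and $|y|\le R$, then
$$\beta_k\le(1-c)^{\lfloor k/n\rfloor}+2G(R).$$

(ii) Suppose that the laws $\mu_t$ are tight, and that for every $M$ there is $c_M>0$ such that $P_{t,t+1}(y,\cdot)\ge c_M\nu$ for all $t\ge1$ and $|y|\le M$. Suppose also that, for some $0<s<\tau$ and some $M$,
\begin{equation}\label{drift}
\E\big[|Y_{t+1}|^s\mid Y_t=y\big]\le|y|^s-|y|^{s-\tau},\qquad t\ge1,\ |y|>M.
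\end{equation}
Then for each $\varepsilon\in(0,1)$ there is $c>0$ such that $\beta_k\le e^{-ck^\varepsilon}+2G(k^{(1-\varepsilon)/\tau})$ for all large $k$.
\end{theorem}

\begin{proof}
(i) Run two copies of the chain along the times $t,t+n,t+2n,\dots$, starting from independent variables with law $\mu_t$. Once equal, they move together. If they differ and both lie in $[-R,R]$, then with probability $c$ both move to one point drawn from $\nu$, and otherwise they use the residual kernels. In the remaining cases they move independently.

Let $b_i$ be the probability that they differ after $i$ steps. Each copy then has law $\mu_{t+in}$, so
$$b_{i+1}\le b_i-c\,(b_i-2G(R)).$$
Hence $b_j\le(1-c)^j+2G(R)$. By the coupling inequality, $b_j$ bounds the integral in (\ref{beta}) at lag $jn$.

(ii) Enlarge $M$ so that $G(M)\le1/2$. Then $\nu\le2\mu_{t+1}/c_M$ for all $t\ge1$. Choose $M'$ with $G(M')\le c_M/4$. A chain started from $\nu$ at any time $t+1\ge2$ lies in $[-M',M']$ with probability at least $1/2$ at each given time from $t+1$ on.

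Let $R\ge M$ and $R'=4^{1/s}R$. Start the chain from $|y|\le R$ at time $t$, and let $J$ be the first $j\ge0$ with $|Y_{t+j}|\notin(M,R']$. By (\ref{drift}),
$$|Y_{t+j\wedge J}|^s+(j\wedge J)(R')^{s-\tau}$$
is a nonnegative supermartingale. Therefore $\E J\le(R')^\tau$ and $\Pp(|Y_{t+J}|>R')\le1/4$. With $n=\lceil4(R')^\tau\rceil$, the chain enters $[-M,M]$ by time $t+n$ with probability at least $1/2$.

Use the minorization at the entrance time, wait until time $t+n+1$, and use it again on $[-M',M']$. This gives
$$P_{t,t+n+2}(y,\cdot)\ge\tfrac14c_Mc_{M'}\,\nu,\qquad|y|\le R.$$
The constant does not depend on $R$. Apply (i) with $R=k^{(1-\varepsilon)/\tau}$.
\end{proof}

\section{A convolution-based Markov process with heavy-tailed increments}\label{model}

Fix $\rho\in(-1,0)$ and a distribution function $H$, and put $\bar H=1-H$. Throughout this section we assume:

\medskip
\noindent(H) \emph{$H$ has an even, positive, continuously differentiable density $h$, and $xh'(x)/h(x)\to-(1+\alpha)$ as $x\to+\infty$, for some $\alpha>0$.}
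\medskip

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Put
$$r=-\rho,\qquad\sigma^2=1-\rho^2,\qquad\kappa=\alpha-\sigma^2,\qquad g=H^{-1}\circ\Phi,\qquad\zeta=g^{-1}.$$
Let $W_1,W_2,\dots$ be independent standard normal variables. Set $Y_0=0$, $Y_1=\xi_1=g(W_1)$ and, for $t\ge1$,
\begin{equation}\label{process}
Y_{t+1}=Y_t+\xi_{t+1},\qquad\xi_{t+1}=g\big(\rho\,z_t(Y_t)+\sigma W_{t+1}\big),\qquad z_t=\Phi^{-1}\circ F_t,
\end{equation}
where $F_t$ is the distribution function of $Y_t$.

By induction $Y_t$ has an even positive density, so $z_t$ is odd and increasing and $z_t(Y_t)$ is standard normal. Hence every $\xi_t$ has law $H$, and $(Y_t,\xi_{t+1})$ has the gaussian copula with parameter $\rho$. This is the process of Gobbi and Mulinacci (2017) with the margin $H$ in place of the gaussian one.

For $y\ge0$ we have $G_t(y)=2\bar\Phi(z_t(y))$. The rank $V_t=G_t(|Y_t|)$ is uniform on $(0,1)$, and $|Y_t|=q_t(V_t)$, where $q_t=G_t^{-1}$ is decreasing. We shall use the following fact twice. If $\Gamma(y)$ is a nonnegative nondecreasing function of $|y|$, then
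\begin{equation}\label{trim}
\E[\Gamma(Y_{t+1});V_{t+1}>v]\le\E[\Gamma(Y_{t+1});V_t>v].
\end{equation}
Indeed, both events have probability $1-v$, and the first carries the smallest values of $|Y_{t+1}|$.

\subsection{Conditional law of the increments}

By (H) and Karamata's theorem (Bingham et al., 1987), $\bar H$ is regularly varying with index $-\alpha$ and $xh(x)/\bar H(x)\to\alpha$. Together with $\bar\Phi(x)\sim\Phi'(x)/x$, this gives
\begin{equation}\label{zeta}
\zeta(x)^2\sim2\alpha\log x,\qquad x\zeta(x)\zeta'(x)\to\alpha,\qquad x\to+\infty.
\end{equation}

Let $X_{t+1}=-\operatorname{sgn}(Y_t)\xi_{t+1}$ be the increment towards the origin, so that $|Y_{t+1}|=\big||Y_t|-X_{t+1}\big|$. Given $\mathcal F_t$, it is distributed as $X=g(rz+\sigma W_1)$ with $z=z_t(|Y_t|)\ge0$. We write $\Pp_z$ and $\E_z$ for this law, which increases stochastically with $z$. Its density is
\begin{equation}\label{density}
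f_z(x)=\frac{h(x)}\sigma\exp\Big\{\frac{2rz\zeta(x)-r^2\zeta(x)^2-r^2z^2}{2\sigma^2}\Big\}.
\end{equation}
In particular,
\begin{equation}\label{reflect}
f_z(-x)=e^{-2rz\zeta(x)/\sigma^2}f_z(x).
\end{equation}
For $v\in(0,1]$ and $z=\Phi^{-1}(1-v/2)$, put $m_p(v)=\E_z|X|^p$ and, when it exists, $m(v)=\E_zX$. Thus $\E[|\xi_{t+1}|^p\mid\mathcal F_t]=m_p(V_t)$.

\begin{lemma}\label{moments}
For $0<p<\alpha/\sigma^2$, the function $m_p$ is finite and continuous on $(0,1]$, and
$$m_p(v)=v^{-e(p)+o(1)}\quad(v\to0),\qquad e(p)=\frac{pr^2}{\alpha-p\sigma^2}.$$
Here $e(p)<1$ exactly when $p<\alpha$. If $\kappa>0$, then $m\ge0$ on $(0,1]$ and $m\ge c\,m_1$ on $(0,1/2]$.
\end{lemma}

\begin{proof}
By (\ref{zeta}), for $0<b'<p/\alpha<b''$ we have $c\,e^{b'x^2/2}\le1+|g(x)|^p\le Ke^{b''x^2/2}$. For $b\sigma^2<1$,
$$\E\, e^{b(rz+\sigma W_1)^2/2}=(1-b\sigma^2)^{-1/2}\exp\Big\{\frac{br^2}{1-b\sigma^2}\,\frac{z^2}2\Big\}.$$
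Since $z^2/2\sim\log(1/v)$, the estimate of $m_p$ follows, and continuity follows by dominated convergence.

If $\kappa>0$, then $m$ is continuous, and it is positive on $(0,1)$ by (\ref{reflect}). Moreover $m_1-m=2\E_zX^-\le2\E_0X^-$, while $m_1(v)\to\infty$ as $v\to0$. This proves the last assertion.
\end{proof}

A jump towards the origin may overshoot it. The next lemma decides whether such jumps increase or decrease $|y|^s$ on average. The dividing line $s=2a-1$ is the one known for the oscillating random walk with inward jumps of index $a$ (see Menshikov et al., 2018). In our case the index depends on the ratio $\theta=z/\zeta(y)$, through
$$a(\theta)=\frac{\alpha(1-r\theta)}{\sigma^2}.$$

\begin{lemma}\label{power}
(i) Let $\theta\ge0$ and $0<s<1$, with $s>2a(\theta)-1$. There are $\varepsilon,y_0>0$ such that $\E_z|y-X|^s\ge y^s$ whenever $y\ge y_0$, $z\ge0$ and $z\ge(\theta-\varepsilon)\zeta(y)$. The expectation may be infinite.

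(ii) Let $\alpha\ge1$ and $0<s<(1-r)/(1+r)$. There are $\varepsilon,c,y_0,z_0>0$ such that, for $y\ge y_0$ and $z_0\le z\le(1+\varepsilon)\zeta(y)$,
$$\E_z|y-X|^s-y^s\le y^{s-1}\big(1-c\,\E_z\min(X^+,y)\big).$$
\end{lemma}

\begin{proof}
Put $D(w)=|1-w|^s-1$, so that $\E_z|y-X|^s-y^s=y^s\,\E_zD(X/y)$. The function $D$ is negative on $(0,2)$ and nonnegative elsewhere. For $s<a<1$, integration by parts gives
\begin{equation}\label{euler}
\int_0^\infty D(w)w^{-1-a}\,dw=\frac sa\big[\mathrm B(s,a-s)-\mathrm B(s,1-a)\big],
\end{equation}
where $\mathrm B$ is the beta function. This has the sign of $s-(2a-1)$.

The derivative of $x^{1+a}f_z(x)$ has the sign of $a-A_z(x)$, where, by (\ref{zeta}) and (\ref{density}),
\begin{equation}\label{index}
A_z(x)=-1-\frac{xf_z'(x)}{f_z(x)}=\frac\alpha{\sigma^2}+o(1)-\frac{\alpha+o(1)}{\sigma^2}\,\frac{rz}{\zeta(x)},\qquad x\to+\infty.
\end{equation}
The terms $o(1)$ do not depend on $z$. We write $Q(w)=w^{1+a}f_z(yw)$.

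(i) Choose $a$ with $\max(a(\theta),s)<a<(1+s)/2$. By (\ref{euler}) there is $L>2$ with $\int_0^LD(w)w^{-1-a}dw>0$. Since $\zeta(Ly)\sim\zeta(y)$, formula (\ref{index}) provides $\varepsilon$ and $x_0$ such that, for large $y$ and all $z$ in the stated range, $Q$ is nondecreasing on $[x_0/y,L]$. On this interval $D(w)Q(w)\ge D(w)Q(2)$.

For $0<x<x_0$, (\ref{density}) gives $f_z(x)\le Kf_z(x_0)$ uniformly in $z\ge0$. Hence $Q(w)\le KQ(2)$ on $(0,x_0/y)$. It follows that
$$\E_zD(X/y)\ge y\,Q(2)\Big[\int_0^LD(w)w^{-1-a}dw-K\int_0^{x_0/y}|D(w)|w^{-1-a}dw\Big],$$
which is positive for large $y$.

(ii) Choose $a$ with $(1+s)/2<a<1/(1+r)$. Then $a<a(1)$, and (\ref{euler}) is negative. Put $U(w)=(1+w)^s-1$. Choose $b\in(0,1/2)$ and $\delta\in(0,1)$ so small that $\tilde D=D+2bU$ satisfies
$$\int_\delta^\infty\tilde D(w)w^{-1-a}dw<0.$$
On $(0,1]$ we have $D(w)\le-sw$ and $U(w)\le sw$, and on $[1,\infty)$ the function $\tilde D$ increases to infinity. So $\tilde D$ is negative on $(0,w_0)$ and positive on $(w_0,\infty)$, for some $w_0>1$.

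By (\ref{index}), if $\varepsilon$ is small, $y$ is large and $z\le(1+\varepsilon)\zeta(y)$, then $Q$ is nonincreasing on $[\delta,\infty)$. Therefore
$$\E_z[\tilde D(X/y);X>0]\le y\,Q(w_0)\int_\delta^\infty\tilde D(w)w^{-1-a}dw<0,$$
that is, $\E_z[D(X/y);X>0]\le-2b\,\E_zU(X^+/y)$.

On $\{X<0\}$ we have $D(X/y)=U(|X|/y)$. By (\ref{reflect}) there is $z_0$ such that $f_z(-x)\le bf_z(x)$ for $x\ge1$ and $z\ge z_0$. Thus
$$\E_z[D(X/y);X<0]\le1/y+b\,\E_zU(X^+/y).$$
Add the two bounds and use $U(w)\ge(2^s-1)\min(w,1)$.
\end{proof}

\begin{lemma}\label{minor}
Uniformly in $t\ge1$, we have $z_t(y)\le(1+o(1))\zeta(y)$ as $y\to+\infty$. If $\nu$ is the uniform law on $[-1,1]$, there is $K$ such that
$$P_{t,t+1}(y,\cdot)\ge R^{-K}\nu,\qquad t\ge1,\ R\ge2,\ |y|\le R.$$
\end{lemma}

\begin{proof}
The event $|Y_{t+1}|>y$ occurs if $|Y_t|\le2y$ and $X_{t+1}>3y$. It also occurs if $|Y_t|>2y$ and $X_{t+1}<y$. For $z\le\zeta(y)/r$ we have $\Pp_z(X<y)\ge1/2$, and (\ref{reflect}) gives $\Pp(X_{t+1}>3y)\ge\bar H(3y)$. Hence
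$$G_{t+1}(y)\ge\tfrac12\big[\bar H(3y)-2\bar\Phi(\zeta(y)/r)\big]=y^{-\alpha+o(1)},$$
because $\bar\Phi(\zeta(y)/r)=y^{-\alpha/r^2+o(1)}$. Since $G_1=2\bar H$, the first assertion follows.

For $|y|\le R$ and $|x|\le R+1$, both $|z_t(y)|$ and $|\zeta(x)|$ are therefore at most $K\sqrt{\log R}$, and $h(x)\ge R^{-K}$. The second assertion follows from (\ref{density}).
\end{proof}

\subsection{Tails and moments}

We first bound the tails from above. Ordinary moments of the order that we need are infinite, so we remove the most extreme ranks and use (\ref{trim}).

\begin{proposition}\label{upper}
If $\kappa>0$, then $G(y)\le y^{-\kappa_0+o(1)}$ as $y\to\infty$, where $\kappa_0=\kappa$ for $\alpha\ge1$ and $\kappa_0=\kappa^2/(r^2\alpha)$ for $\alpha<1$.
\end{proposition}

\begin{proof}
Take $s$ with $\max(1,\alpha)<s<\alpha/\sigma^2$, and put
$$\lambda_s=\frac{e(s)-e(1)}{s-1}=\frac{r^2\alpha}{\kappa(\alpha-s\sigma^2)}.$$
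Then $\lambda_s>1/\alpha$ and $s\lambda_s>e(s)>1$. Moreover $\lambda_s\to1/\kappa_0$ as $s\downarrow\max(1,\alpha)$. It therefore suffices to show that, for each $\lambda>\lambda_s$, the numbers
$$M_T=\max_{t\le T}\ \sup_{0<u<1}u^\lambda q_t(u)$$
are bounded in $T$. Each $M_T$ is finite, since $G_t(y)\le2t\bar H(y/t)$ and $\lambda>1/\alpha$.

\emph{Step 1: the increment of a trimmed moment.} For $0<v\le1/8$, let
$$S_t(v)=\E[|Y_t|^s;V_t>v]=\int_v^1q_t(u)^sdu.$$
For every $\delta>0$ there is $K_\delta$ such that
$$|y-x|^s\le y^s-sy^{s-1}x+\delta y^{s-1}|x|+K_\delta|x|^s,\qquad y\ge0,\ x\in\mathbb R.$$
This follows from homogeneity and from the differentiability of $|1-x|^s$ at $0$. With $\psi=sm-\delta m_1$, inequality (\ref{trim}) gives
$$S_{t+1}(v)-S_t(v)\le K_\delta\int_v^1m_s(u)\,du-\int_v^1q_t(u)^{s-1}\psi(u)\,du.$$
By Lemma \ref{moments} we can fix $\delta$ so small that $\psi\ge c\,m_1$ on $(0,1/2]$ and $\delta\int_{1/2}^1m_1\le\int_{1/4}^{1/2}\psi$. Since $q_t$ decreases and $\psi\ge-\delta m_1$, we then have $\int_{1/4}^1q_t^{s-1}\psi\ge0$.

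Choose $e'>e(s)$ and $e''<e(1)$ with $e'-e''\le(s-1)\lambda$ and $e'\le s\lambda$. For $\varepsilon\in(0,1)$, we keep only the interval $[v,(1+\varepsilon)v]$ in the last integral and obtain
\begin{equation}\label{step}
S_{t+1}(v)-S_t(v)\le Kv^{1-e'}-c\,\varepsilon\,v^{1-e''}q_t((1+\varepsilon)v)^{s-1}.
\end{equation}

\emph{Step 2: a maximum principle.} By (\ref{step}) there is $\Lambda$, depending on $\varepsilon$ but not on $t$ or $v$, such that $S_{t+1}(v)\le S_t(v)$ whenever $q_t((1+\varepsilon)v)\ge\Lambda v^{-\lambda}$.

Suppose instead that $q_t((1+\varepsilon)v)<\Lambda v^{-\lambda}$, with $t\le T$. For $L\ge2$, split the integral $S_t(v)$ at $(1+\varepsilon)v$ and at $Lv$. Use $q_t(u)\le M_Tu^{-\lambda}$ on the first and third parts. This gives
$$S_t(v)\le\big(L\Lambda^s+\omega M_T^s\big)v^{1-s\lambda},\qquad\omega=\varepsilon+\frac{L^{1-s\lambda}}{s\lambda-1}.$$
In this case (\ref{step}) also gives $S_{t+1}(v)\le S_t(v)+Kv^{1-s\lambda}$.

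Fix $\varepsilon$ and $L$ so that $\omega\le8^{-s\lambda}/2$. Since $S_1(v)\le Kv^{1-s\lambda}$, induction on $t$ yields
$$S_t(v)\le(K+\omega M_T^s)\,v^{1-s\lambda},\qquad t\le T,\ v\le1/8,$$
with $K$ independent of $T$. Now $q_t(2v)^s\le S_t(v)/v$, and $q_t(u)\le q_t(1/4)$ for $u\ge1/4$. Hence
$$M_T^s\le8^{s\lambda}(K+\omega M_T^s)\le8^{s\lambda}K+M_T^s/2.$$
As $M_T$ is finite, $M_T^s\le2\cdot8^{s\lambda}K$.
\end{proof}

\begin{proposition}\label{lower}
As $y\to\infty$, we have $G(y)\ge y^{-\kappa+o(1)}$ if $\alpha\ge1$, and $G(y)\ge y^{-r^2\alpha+o(1)}$ if $\alpha<1$.
\end{proposition}

\begin{proof}
Let $0<p<\min(\alpha,1)$ and $e(p)<e'<1$. Put $\Gamma(y)=\min(\max(|y|,R),2R)$. Considering the cases $|Y_t|\le R$ and $|Y_t|>R$, we see that
$$\Gamma(Y_{t+1})-\Gamma(Y_t)\ge R\,{\bf 1}\{|\xi_{t+1}|>3R\}-2\min(|\xi_{t+1}|,R)\,{\bf 1}\{|Y_t|>R\}.$$
Since $\min(|x|,R)\le R^{1-p}|x|^p$, for every $t\ge1$ we get
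$$\E\Gamma(Y_{t+1})-\E\Gamma(Y_t)\ge2R\bar H(3R)-2R^{1-p}\int_0^{G(R)}m_p(u)\,du.$$
The right side does not depend on $t$, and $\Gamma$ is bounded. So the right side cannot be positive, and Lemma \ref{moments} gives
$$R^p\bar H(3R)\le KG(R)^{1-e'}.$$
Let $e'\downarrow e(p)$, note that $(\alpha-p)/(1-e(p))=\alpha-p\sigma^2$, and let $p\uparrow\min(\alpha,1)$.
\end{proof}

For $\alpha<1$ this bound does not detect the threshold, and we have to take the overshoots into account. Put
$$\chi=\liminf_{y\to\infty}\frac{-\log G(y)}{\log y}\ \ge0.$$

\begin{proposition}\label{critical}
If $\alpha<1$ and the laws $\mu_t$ are tight, then $\chi\le\kappa$. In particular, they are not tight when $\kappa<0$.
\end{proposition}

\begin{proof}
Suppose that $\chi>\kappa$. We shall find a long period during which so much mass lies beyond a level $R$ that the jumps made from $[-R,R]$ are moderate. During that period a truncated moment will grow more than the definition of $\chi$ allows.

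\emph{Step 1: the exponents.} By Proposition \ref{lower}, $\theta=\sqrt{\chi/\alpha}$ lies in $[0,r]$. Put $a=a(\theta)$ and $b=\alpha\theta(r-\theta)/\sigma^2\ge0$. Then
$$a+b=\frac{\alpha-\chi}{\sigma^2}<1,\qquad a-b-\chi=\frac{\alpha(1-r\theta)^2}{\sigma^2}>0.$$
We can therefore choose $s$ with
$$\max(2a-1,\chi)<s<a-b.$$
If $\theta>0$, put $p=a$; a direct computation gives $\chi(e(p)-1)=b$. If $\theta=0$, then $a=\alpha/\sigma^2$, and we take any $p\in(\max(s,\alpha),a)$. In both cases
\begin{equation}\label{exponents}
s<p<\min(1,\alpha/\sigma^2),\qquad e(p)\ge1,\qquad s-p+\chi(e(p)-1)<0.
\end{equation}

Let $R\to\infty$ along a sequence for which $v=G(2R)/3$ satisfies $v=R^{-\chi+o(1)}$. For each such $R$, choose $T$ with $G_T(2R)\ge2v$. Define
$$\Omega(x)=\min(R^{s-1}|x|,|x|^s).$$
This is an increasing concave function of $|x|$ that vanishes at $0$, so $\Omega(y+x)\le\Omega(y)+\Omega(x)$. Also $\Omega(x)\le R^{s-p}|x|^p$. By Lemma \ref{moments} and (\ref{exponents}), there is $\delta>0$ such that, for large $R$ and all $t\ge1$,
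\begin{equation}\label{small}
\E[\Omega(\xi_{t+1});V_t>v]\le R^{s-p}\int_v^1m_p(u)\,du\le R^{-\delta}.
\end{equation}

\emph{Step 2: the mass beyond $R$ builds up slowly.} Let
$$\Gamma(y)=\min\big((|y|/R-1)^+,1\big),\qquad N_t=\E[\Gamma(Y_t);V_t>v].$$
We have $|\Gamma(y+x)-\Gamma(y)|\le R^{-s}\Omega(x)$. So (\ref{trim}) and (\ref{small}) give $N_{t+1}\le N_t+R^{-s-\delta}$.

Now $N_T\ge G_T(2R)-v\ge v$. On the other hand $N_1=0$ for large $R$, because $\chi<\alpha$ implies $G_1(R)<v$. Put
$$n=\lfloor vR^{s+\delta}/2\rfloor=R^{s-\chi+\delta+o(1)}.$$
It follows that $T-n>1$ and that $N_t>0$ for $T-n\le t\le T$. For these $t$ we have $G_t(R)>v$, and therefore
\begin{equation}\label{incl}
\{|Y_t|\le R\}\subset\{V_t>v\}.
\end{equation}

\emph{Step 3: a truncated moment grows linearly.} The definition of $\chi$ gives $G(y)\le y^{-\chi+o(1)}$. Hence $z_t(y)\ge(\theta-o(1))\zeta(y)$ uniformly in $t$. By Lemma \ref{power}(i) there is $y_0$, independent of $t$ and $R$, such that
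$$\E[|Y_{t+1}|^s\mid\mathcal F_t]\ge|Y_t|^s\quad\text{on }\{|Y_t|>y_0\}.$$
By tightness we may assume that $G(y_0)\le1/2$.

Put $\phi(y)=\max(|y|,y_0)^s$. The conditional mean of $\phi(Y_{t+1})-\phi(Y_t)$ given $\mathcal F_t$ is nonnegative everywhere. On $\{|Y_t|\le y_0\}$ it is at least
$$2c_0:=(2^s-1)\,y_0^s\,\Pp_0(X>3y_0)>0.$$
For $R>y_0$, the function $\Psi=\phi-\Omega$ is nonnegative and vanishes outside $(-R,R)$. For $T-n\le t<T$, the subadditivity of $\Omega$, (\ref{small}) and (\ref{incl}) give
$$\begin{aligned}
\E\Psi(Y_{t+1})-\E\Psi(Y_t)&\ge\E[\Psi(Y_{t+1})-\Psi(Y_t);|Y_t|\le R]\\
&\ge\E[\phi(Y_{t+1})-\phi(Y_t);|Y_t|\le R]-R^{-\delta}\ \ge\ c_0-R^{-\delta}.
\end{aligned}$$
All these expectations are finite by (\ref{small}). Summing over $t$, we find $\E\Psi(Y_T)\ge R^{s-\chi+\delta+o(1)}$. But $s>\chi$, so
$$\E\Psi(Y_T)\le y_0^s+\int_0^Rs\,y^{s-1}G(y)\,dy\le R^{s-\chi+o(1)}.$$
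This is a contradiction.
\end{proof}

\begin{corollary}\label{tails}
Under (H) and for $\rho\in(-1,0)$, we have $\sup_t\E|Y_t|^p=\infty$ for every $p>\max(\kappa,0)$. If $\kappa>0$, the supremum is finite for $0<p<\kappa_0$. If $\alpha\ge1$, then $\kappa_0=\kappa$ and
$$\sup_{t\ge1}\Pp(|Y_t|>y)=y^{-(\alpha+\rho^2-1)+o(1)},\qquad y\to\infty.$$
\end{corollary}

\begin{proof}
A bounded moment of order $p>0$ implies tightness and $\chi\ge p$. All the statements then follow from Propositions \ref{upper}, \ref{lower} and \ref{critical}.
\end{proof}

\subsection{$\beta$-mixing rates}

Lower bounds on the mixing coefficients come from the time that a large value needs to change sign.

\begin{lemma}\label{persist}
Let $0<p<\min(\alpha,1)$ and $e(p)<e'<1$. There is $c>0$ such that $d_k\ge v/8$ whenever $0<v<G(R)$ and $1\le k\le cR^pv^{e'}$.
\end{lemma}

\begin{proof}
Choose $t$ with $G_t(R)>v$. Let $A=\{Y_t>q_t(v)\}$ and $B=\{Y_{t+k}>0\}$. Then $\Pp(A)=v/2$, $\Pp(B)=1/2$ and $q_t(v)>R$.

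For $j\ge1$ we have $A\in\mathcal F_{t+j-1}$, and $V_{t+j-1}$ is uniform. Since $m_p(u)\le Ku^{-e'}$,
$$\E[|\xi_{t+j}|^p;A]=\E[m_p(V_{t+j-1});A]\le K\int_0^vu^{-e'}du\le Kv^{1-e'}.$$
On $A\setminus B$ we have $\sum_{j=1}^k|\xi_{t+j}|^p\ge R^p$, because $p<1$. Thus $\Pp(A\setminus B)\le KkR^{-p}v^{1-e'}$, which is at most $v/8$ if $c$ is small. Hence $\Pp(A\cap B)-\Pp(A)\Pp(B)\ge v/8$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let ${\bf Y}$ be the process (\ref{process}), with $\rho\in(-1,0)$ and $H$ satisfying (H). Put $\gamma=\alpha/(1-\rho^2)-1$.

(i) If $\alpha+\rho^2<1$, then ${\bf Y}$ is not strongly mixing, and hence not $\beta$-mixing.

(ii) If $\alpha+\rho^2\ge1$, then neither $d_k$ nor $\beta_k$ is $O(k^{-c})$ for any $c>\gamma$.

(iii) If $\alpha+\rho^2>1$, then $\beta_k=O(k^{-c})$ for some $c>0$.

(iv) If $\alpha\ge1$, then $\beta_k=k^{-\gamma+o(1)}$ and $d_k=k^{-\gamma+o(1)}$.

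In particular, ${\bf Y}$ is $\beta$-mixing at a polynomial rate if and only if $\alpha+\rho^2>1$.
\end{theorem}

\begin{proof}
Note that $\gamma=\kappa/\sigma^2$. If the laws $\mu_t$ are not tight, there is $v>0$ with $G(R)>v$ for all $R$, and Lemma \ref{persist} gives $d_k\ge v/8$ for all $k$. With Proposition \ref{critical}, this proves (i).

(ii) We may now assume tightness. Let $\varepsilon>0$ and $v=R^{-\kappa-\varepsilon}$. If $\alpha\ge1$, then $v<G(R)$ for all large $R$, by Proposition \ref{lower}. If $\alpha<1$, the same holds for arbitrarily large $R$, by Proposition \ref{critical}. For such $R$, Lemma \ref{persist} gives
$$d_k\ge R^{-\kappa-\varepsilon}/8\qquad\text{for }1\le k\le cR^{\,p-(\kappa+\varepsilon)e'}.$$
As $p\uparrow\min(\alpha,1)$, the number $p-\kappa e(p)$ tends to $1-r^2$ if $\alpha\ge1$, and to $\alpha-\kappa$ if $\alpha<1$. Both limits equal $\sigma^2$. Since $\varepsilon$ and $e'-e(p)$ can be taken arbitrarily small, (ii) follows. For $\alpha\ge1$ all large $R$ are allowed, so $d_k\ge k^{-\gamma+o(1)}$.

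(iii) By Lemma \ref{minor}, Theorem \ref{coupling}(i) applies with $n=1$ and $c=R^{-K}$. Taking $R=k^{1/(2K)}$ gives $\beta_k\le e^{-\sqrt k}+2G(k^{1/(2K)})$ for large $k$. Proposition \ref{upper} completes the argument.

(iv) It remains to bound $\beta_k$ from above. Proposition \ref{upper} and Lemma \ref{minor} show that, uniformly in $t$,
\begin{equation}\label{window}
\big(\sqrt{\kappa/\alpha}-o(1)\big)\zeta(y)\le z_t(y)\le(1+o(1))\zeta(y),\qquad y\to+\infty.
\end{equation}
Put $x=y^{r^2\alpha/\kappa}$. Since $\alpha\ge1$, we have $r^2\alpha\le\kappa$, so $x\le y$. For $z=z_t(y)$, (\ref{zeta}) and (\ref{window}) give
$$\frac{\zeta(x)-rz}\sigma\le\frac r\sigma\Big(\sqrt{\frac\alpha\kappa}-\sqrt{\frac\kappa\alpha}+o(1)\Big)\zeta(y)=\Big(\frac{r\sigma}{\sqrt{\alpha\kappa}}+o(1)\Big)\zeta(y).$$
Consequently
$$\E_z\min(X^+,y)\ge x\,\bar\Phi\Big(\frac{\zeta(x)-rz}\sigma\Big)\ge y^{r^2\alpha/\kappa-r^2\sigma^2/\kappa+o(1)}=y^{r^2+o(1)}.$$

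Fix $0<s<(1-r)/(1+r)$, and note that $s<\sigma^2$. By (\ref{window}), Lemma \ref{power}(ii) applies for all large $|y|$ and all $t$. It yields
$$\E\big[|Y_{t+1}|^s\mid Y_t=y\big]-|y|^s\le-|y|^{s-\sigma^2+o(1)}.$$
Thus (\ref{drift}) holds for every $\tau>\sigma^2$. The other hypotheses of Theorem \ref{coupling}(ii) are supplied by Proposition \ref{upper} and Lemma \ref{minor}. Hence $\beta_k\le k^{-(1-\varepsilon)\kappa/\tau+o(1)}$. Let $\varepsilon\downarrow0$ and $\tau\downarrow\sigma^2$.
\end{proof}

The criterion of Gobbi and Mulinacci (2017) cannot be applied to any of these processes, however large $\alpha$ is.

\begin{corollary}
Under (H) and for $\rho\in(-1,0)$, the maximal correlations $\eta_t$ of $(Y_t,Y_{t+1})$ satisfy $\sup_t\eta_t=1$.
\end{corollary}

\begin{proof}
Maximal correlation is submultiplicative along a Markov process (see Bradley, 2007), so $d_k\le(\sup_t\eta_t)^k$. By Theorem \ref{main}(i) and (ii), $d_k$ does not decay geometrically.
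\end{proof}

\section{Concluding remarks}\label{end}

For symmetric increments satisfying (H), a negative gaussian copula makes the random walk polynomially $\beta$-mixing exactly when $\alpha>1-\rho^2$. Away from the boundary, this is also the condition for the increment to have a finite conditional mean given the level, as the gaussian integral in Lemma \ref{moments} shows. The unconditional mean need not exist. For Cauchy increments and any $\rho\in(-1,0)$,
$$\sup_t\Pp(|Y_t|>y)=y^{-\rho^2+o(1)},\qquad\beta_k=k^{-\rho^2/(1-\rho^2)+o(1)}.$$
For $\alpha\ge1$ the exponents have a simple informal reading. The marginal laws adjust so that the pull towards the origin from a level $y$ is of order $|y|^{\rho^2}$, whatever $\alpha$ is, and an excursion from $y$ then lasts about $|y|^{1-\rho^2}$ steps.

Two cases are not fully settled. For $1-\rho^2<\alpha<1$ we have proved that $\kappa^2/(\rho^2\alpha)\le\chi\le\kappa$, and that the mixing rate is polynomial with exponent at most $\gamma$, but we have not found the exact exponents. For $\alpha=1-\rho^2$ we have not decided whether the process can be $\beta$-mixing at a slower than polynomial rate. Our proofs also rely on the symmetry of $H$.

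\end{document}
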